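# Minimax-Optimal Generalization Bounds for Kernel Supervised Principal Component Analysis with Arbitrary Label Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel supervised principal component analysis (KSPCA) extracts the $q$ features that depend most strongly on the labels. For the linear kernel on scalar labels, Ashtiani and Ghodsi (2015) bounded its excess risk on $m$ samples by $O(\sqrt{\log(1/\delta)/m})$, and asked for a bound that covers arbitrary label kernels. We determine the minimax excess risk for every bounded label kernel and every $q$, up to universal constants. In expectation it is $\Gamma_q/\sqrt m+1/m$, where $\Gamma_q\le 1/\sqrt q$ is an explicit spectral quantity of the label kernel, and KSPCA attains it. No eigengap is assumed and no logarithmic factor is lost. We also determine the optimal dependence on the confidence level, which is attained by reserving some of the features for unsupervised principal components. In the original setting, the bound for KSPCA improves to $O(\log(1/\delta)/m)$.

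**Keywords:** Kernel Supervised PCA, Label Kernel, Sample Complexity, Minimax Rate

## 1. Introduction

Kernel supervised principal component analysis (KSPCA) (Barshan et al., 2011) projects the inputs onto the $q$-dimensional subspace that maximizes the empirical Hilbert-Schmidt Independence Criterion (HSIC) (Gretton et al., 2005) with the labels. The task enters through a kernel on the labels. Typical choices are a linear kernel for two classes, a delta kernel for many classes, and a radial kernel for regression.

Ashtiani and Ghodsi (2015) gave the first statistical guarantee for this method. For the linear kernel on scalar labels, they showed that the excess risk is $O(\sqrt{\log(1/\delta)/m})$ in any input dimension. With that kernel, a single feature captures the whole objective. They left open the case of general label kernels, where several directions compete for the $q$ available features.

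The closest other results concern unsupervised PCA, for which there are upper bounds (Shawe-Taylor et al., 2005; Blanchard et al., 2007; Reiß and Wahl, 2020) and lower bounds (Wahl, 2021). Applied to KSPCA, the perturbation argument of Reiß and Wahl (2020, Proposition 2.2) gives the rate $\sqrt{q/m}$, or $1/m$ divided by an eigengap. Yao and Xiong (2026) bound the subspace error of supervised PCA with vector-valued label features, again under an eigengap. Recent work also treats the estimation of cross-covariances (Chen and Sanz-Alonso, 2026) and of the value of HSIC (Cribeiro-Ramallo et al., 2026). We know of no earlier lower bound on the excess risk of KSPCA, and of no result showing how this risk depends on the label kernel.

In this paper, we give matching upper and lower bounds for each label kernel separately. The coefficient of $m^{-1/2}$ turns out to be at most of order $q^{-1/2}$, so the worst-case guarantee improves as more features are extracted. The reason is that a slow rate can only come from near-ties around the $q$-th singular value of the cross-covariance operator. The label kernel limits both the size of the tied singular values and the noise that acts on them. We show that both limits can be reached at once, up to constants.

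Sections 2 and 3 recall HSIC and KSPCA. Section 4 states the main result and evaluates it for several kernels. Section 5 contains the proofs, and Section 6 concludes.

## 2. Hilbert-Schmidt Independence Criterion

**Notations.** Let $\mathcal F$ and $\mathcal G$ be real separable Hilbert spaces. We identify an input with its feature vector $x\in\mathcal F$ and assume $\|x\|\le1$. This covers the unit ball of $\mathbb R^d$ as well as input kernels bounded by 1. Labels lie in a measurable space $\mathcal Y$. The label kernel is $l(y,y')=\langle\psi(y),\psi(y')\rangle$, where $\psi:\mathcal Y\to\mathcal G$ is measurable, bounded and non-constant. Rescaling $l$ rescales the objective by the same factor, so we normalize
$$\sup_{y,y'}\|\psi(y)-\psi(y')\|=1 .$$

For a distribution $\nu$ on $\mathcal Y$, let $\Sigma_\nu$ be the covariance operator of $\psi(y)$. Its eigenvalues, padded with zeros, are $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$. They satisfy $\sum_j\lambda_j(\nu)=\frac12\mathbb E\|\psi(y)-\psi(y')\|^2\le\frac12$, where $y,y'$ are independent draws from $\nu$.

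We write $u\otimes v$ for the operator $g\mapsto\langle v,g\rangle u$. For operators, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ are the Hilbert-Schmidt, operator and nuclear norms. All projections are orthogonal, $\Pi_V$ projects onto $V$, and $P^\perp=I-P$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise.

**Definition 1 (HSIC)** For a distribution $\mathcal D$ of $(x,y)$, the cross-covariance operator is
$$C=\mathbb E\big[(x-\mathbb Ex)\otimes(\psi(y)-\mathbb E\psi(y))\big],$$
and HSIC is $\|C\|^2$. We denote the singular values of $C$ by $\sigma_1\ge\sigma_2\ge\cdots$.

**Definition 2 (Empirical HSIC)** For an iid sample $S=\{(x_i,y_i)\}_{i=1}^m$ with $m\ge2$, let
$$\hat C=\binom m2^{-1}\sum_{i<j}\tfrac12(x_i-x_j)\otimes(\psi(y_i)-\psi(y_j)).\tag{1}$$
Empirical HSIC is $\|\hat C\|^2$.

The operator $\hat C$ is the usual unbiased sample cross-covariance. Thus $\|\hat C\|^2=\mathbf{tr}(\mathbf{KHLH})/(m-1)^2$, where $\mathbf K$ and $\mathbf L$ are the two kernel matrices and $\mathbf H$ is the centering matrix. We write $E=\hat C-C$ throughout.

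## 3. Kernel Supervised Principal Component Analysis

A transformation $U$ with $q$ orthonormal columns corresponds to the rank-$q$ projection $P=UU^*$. The HSIC between the extracted features and the labels is $\|PC\|^2$. KSPCA returns a rank-$q$ projection $\hat P$ that maximizes $\|P\hat C\|^2$. Our upper bounds hold for every maximizer.

**Definition 3 (Excess Risk)** The excess risk of a rank-$q$ projection $P$ is
$$\mathcal E(P,\mathcal D)=\max_{\operatorname{rank}P'=q}\|P'C\|^2-\|PC\|^2=\sum_{j\le q}\sigma_j^2-\|PC\|^2 .$$

For $\mathcal Y=[-1,1]$ and $\psi(y)=y/2$, this is one quarter of the quantity bounded in Theorem 6 of Ashtiani and Ghodsi (2015).

An *algorithm* is any measurable, possibly randomized, map $A$ from samples to rank-$q$ projections. It may depend on $l$ and on the confidence parameter $\delta$. We call $t$ *achievable* if some algorithm satisfies $\Pr[\mathcal E(A(S),\mathcal D)>t]\le\delta$ for every $\mathcal D$. The infimum of the achievable values is denoted by $\mathcal M_\delta$. It is a minimax quantile in the sense of Ma et al. (2024).

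## 4. A Minimax-Optimal Generalization Bound of KSPCA

The rate is built from two functions of the label spectrum. The first measures how large $N$ tied singular values of $C$ can be. The second measures the noise when $k$ of the tied directions may be exchanged.

**Definition 4 (Complexity of a Label Kernel)** For $1\le k\le N$, and with $\lambda_j=\lambda_j(\nu)$, let
$$a_N(\nu)=\Big(\sum_{j\le N}\frac1{\lambda_j}\Big)^{-1/2},\qquad b_{N,k}(\nu)=\sum_{j\le k}\sqrt{\lambda_j}+\Big(k\sum_{k<j\le N}\lambda_j\Big)^{1/2},$$
where $a_N(\nu)=0$ if $\lambda_N=0$. Let
$$\Gamma_q(\nu)=\max_{1\le k\le q}a_{q+k}(\nu)\,b_{q+k,k}(\nu).$$
Finally, let $a_N=\sup_\nu a_N(\nu)$, $\Gamma_q=\sup_\nu\Gamma_q(\nu)$ and $a_0=\infty$. These numbers depend only on the label kernel.

**Theorem 5 (Main Result)** *Fix any label kernel as in Section 2. Let $1\le q\le\dim\mathcal F$, $m\ge2$, $0<\delta\le\frac12$ and $\eta=\sqrt{\log(1/\delta)/m}$.*

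*(i) For every $\mathcal D$ with label marginal $\nu$, with probability at least $1-\delta$ the output of KSPCA satisfies*
$$\mathcal E(\hat P,\mathcal D)\lesssim\frac{\Gamma_q(\nu)}{\sqrt m}+a_{q+1}(\nu)\,\eta+\eta^2 .\tag{2}$$

*(ii) If $\dim\mathcal F\ge3q+3$, then KSPCA is minimax optimal in expectation:*
$$\inf_A\sup_{\mathcal D}\mathbb E\,\mathcal E(A(S),\mathcal D)\;\asymp\;\sup_{\mathcal D}\mathbb E\,\mathcal E(\hat P,\mathcal D)\;\asymp\;\frac{\Gamma_q}{\sqrt m}+\frac1m .\tag{3}$$

*(iii) If $\dim\mathcal F\ge3q+3$ and $e^{-m}\le\delta\le10^{-4}$, then*
$$\mathcal M_\delta\asymp\frac{\Gamma_q}{\sqrt m}+a_{q+1}\,\eta+\frac1m+\frac{\eta^2}{n_*}+\eta^4,\tag{4}$$
*where $n_*=\min\{n\in\{1,\dots,q+1\}: n\,a_{q+1-n}\ge\eta\}$.*

The constants do not depend on the kernel. If $m\ge\log(1/\delta)/a_q^2$, then $n_*=1$, and KSPCA itself attains (4). In general, (4) is attained by taking $n_*-1$ unsupervised principal components of the inputs and choosing the remaining features by KSPCA.

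**Corollary 6 (Examples)** *In the statements on minimax risks below, assume the conditions of Theorem 5(ii) or 5(iii), as appropriate.*

*(a) For every label kernel, with probability at least $1-\delta$,*
$$\mathcal E(\hat P,\mathcal D)\lesssim\frac1q\sqrt{\frac{q+\log(1/\delta)}m}+\frac{\log(1/\delta)}m .$$

*(b) For the linear kernel on $[-1,1]$, $\mathcal E(\hat P,\mathcal D)\lesssim\log(1/\delta)/m$ with probability at least $1-\delta$, and $\mathcal M_\delta\asymp1/m+\eta^2/q+\eta^4$.*

*(c) For the delta kernel on $r+1$ classes, the minimax expected excess risk is of order*
$$\frac1q\sqrt{\frac{\min\{q,(r-q)_+\}}m}+\frac1m .$$

*(d) Let $\alpha>\frac12$. Suppose that $\lambda_j(\nu)\le c_1j^{-2\alpha}$ for all $j$ and $\nu$, and that one $\nu$ has $\lambda_j(\nu)\ge c_2j^{-2\alpha}$ for all $j$, where $c_2>0$. Then $\Gamma_q\asymp q^{-\alpha-1/2}\sum_{j\le q}j^{-\alpha}$, with constants depending on $\alpha,c_1,c_2$. In particular, for the Laplace kernel $e^{-|y-y'|}$ on $[0,1]$, the minimax expected excess risk is of order*
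$$\frac{\log(2q)}{q^{3/2}\sqrt m}+\frac1m .$$

Since $\mathcal E\le1$, part (a) implies the bound $O(\eta)$ for all label kernels and all $q$. This answers the question of Ashtiani and Ghodsi. Part (b) replaces their bound by its square.

## 5. Proofs

We first control the noise $E$ and the spectrum of $C$. We then prove the upper and lower bounds, and assemble them in Section 5.6.

### 5.1 Concentration Inequalities

We use McDiarmid's inequality and the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ (see Boucheron et al., 2013). We also use the following form of Talagrand's inequality (Bousquet, 2002).

**Theorem 7 (Talagrand's Inequality in Hilbert Spaces)** *Let $Z_1,\dots,Z_m$ be iid centered vectors in a separable Hilbert space. Suppose that $\|Z_i\|\le B$ and that $\mathbb E\langle Z_i,u\rangle^2\le s^2$ for all unit vectors $u$. For $t>0$, with probability at least $1-e^{-t}$,*
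$$\Big\|\frac1m\sum_iZ_i\Big\|\lesssim\frac B{\sqrt m}+s\sqrt{\frac tm}+\frac{Bt}m .$$

For a subspace $V\subseteq\mathcal G$ of dimension $N\ge k$ and an operator $M:\mathcal G\to\mathcal F$, define the seminorm
$$\|M\|_{V,k}=\sup\{\langle M,W\rangle: W=W\Pi_V,\ \|W\|_{op}\le1,\ \|W\|^2\le k\}.$$
We always have $\|M\|_{V,k}\le\|M\Pi_V\|_1$. Equality holds if $\operatorname{rank}M\le k$, as one sees by taking $W$ to be the polar factor of $M\Pi_V$.

**Lemma 8** *Let $v_1,\dots,v_N$ be an orthonormal basis of $V$. If a random operator $M$ satisfies $\mathbb E\|Mv_j\|^2\le\kappa^2\lambda_j(\nu)$ for all $j\le N$, then $(\mathbb E\|M\|_{V,k}^2)^{1/2}\le\kappa\, b_{N,k}(\nu)$.*

**Proof** Write $\langle M,W\rangle=\sum_j\langle Mv_j,Wv_j\rangle$. Use $\|Wv_j\|\le1$ for $j\le k$ and Cauchy–Schwarz for $j>k$. This gives
$$\|M\|_{V,k}\le\sum_{j\le k}\|Mv_j\|+\Big(k\sum_{j>k}\|Mv_j\|^2\Big)^{1/2}.$$
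Now apply the triangle inequality in $L^2$. ■

Call an orthonormal basis of $V$ *adapted* if it diagonalizes the compression of $\Sigma_\nu$ to $V$, with eigenvalues in decreasing order. By the min-max principle, the $j$-th of these eigenvalues is at most $\lambda_j(\nu)$.

**Lemma 9 (Deviation of the Cross-Covariance)** *Let $\nu$ be the label marginal, and fix $V$ and $k$. Then*
$$\mathbb E\|E\|^2\le2/m,\qquad\mathbb E\|E\|_{V,k}\le2b_{N,k}(\nu)/\sqrt m .$$
*Each of $\|E\|$ and $\|E\|_{V,k}$ exceeds its mean by more than $\sqrt{8t/m}$ with probability at most $e^{-t}$.*

**Proof** By (1), $\hat C$ is a degree-two U-statistic with mean $C$. Its kernel $g=\frac12(x-x')\otimes(\psi(y)-\psi(y'))$ satisfies $\|g\|_1\le1$ and $\mathbb E\|gv\|^2\le2\langle v,\Sigma_\nu v\rangle$. The variance of a degree-two U-statistic is at most $2/m$ times that of its kernel (Hoeffding, 1948). Applying this to each coordinate gives
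$$\mathbb E\|Ev\|^2\le4\langle v,\Sigma_\nu v\rangle/m .$$
The first bound follows by summing over a basis of $\mathcal G$. The second follows from Lemma 8 with an adapted basis. Replacing one observation changes $\hat C$ by at most $4/m$ in nuclear norm, so McDiarmid's inequality gives the last claim. ■

### 5.2 The Spectrum of the Cross-Covariance Operator

**Lemma 10** *For every $\nu$:*

*(a) $a_N(\nu)$ is non-increasing in $N$, $a_N(\nu)\le1/N$, and $b_{N,k}(\nu)\le\sqrt k$.*

*(b) If $k/2\le k'\le k$, then $b_{N,k}(\nu)\le3b_{N,k'}(\nu)$.*

*(c) If $N>q$ and $k=\min\{q,N-q\}$, then $a_N(\nu)b_{N,k}(\nu)\le2\Gamma_q(\nu)$.*

**Proof** We omit $\nu$ from the notation. In (a), monotonicity is immediate, and the two bounds follow from Cauchy–Schwarz and $\sum_j\lambda_j\le\frac12$. For (b),
$$\sum_{k'<j\le k}\sqrt{\lambda_j}+\Big(k\sum_{k<j\le N}\lambda_j\Big)^{1/2}\le(1+\sqrt2)\Big(k'\sum_{k'<j\le N}\lambda_j\Big)^{1/2}.$$
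In (c), only the case $N>2q$ needs an argument. There
$$b_{N,q}\le b_{2q,q}+\sqrt{q(N-2q)\lambda_{2q}},\qquad a_N\le\min\Big\{a_{2q},\sqrt{\lambda_{2q}/(N-2q)}\Big\}.$$
Hence $a_Nb_{N,q}\le a_{2q}b_{2q,q}+\sqrt q\,\lambda_{2q}$. The second term is at most the first, because $a_{2q}\ge\sqrt{\lambda_{2q}/(2q)}$ and $b_{2q,q}\ge2q\sqrt{\lambda_{2q}}$. ■

Call $\mathcal D$ *centered* if $\mathbb Ex=0$. In that case $C=\mathbb E[x\otimes\psi(y)]$, so mixing centered distributions averages their cross-covariances.

The next lemma shows that $a_N=\sup_{\mathcal D}\sigma_N$. Its second part makes a function bounded by a change of density. This device is familiar from Banach space theory (Lewis, 1978) and from weighted least squares (Cohen and Migliorati, 2017).

**Lemma 11 (The Largest Possible Tie)**

*(a) If $\mathcal D$ has label marginal $\nu$, then $\sigma_N\le a_N(\nu)$.*

*(b) Suppose $a_N(\nu)>0$. Let $v_1,\dots,v_N$ be leading orthonormal eigenvectors of $\Sigma_\nu$, let $u_1,\dots,u_N\in\mathcal F$ be orthonormal, and put $T=\sum_{j\le N}u_j\otimes v_j$. There is a centered distribution $\mathcal T_{\nu,N}$ with cross-covariance $a_N(\nu)\,T$.*

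**Proof** Let $\mu=\int\psi\,d\nu$.

(a) Assume $\sigma_N>0$. Let $V$ be spanned by $N$ leading right singular vectors of $C$. Take an adapted basis $v_j'$ of $V$, with eigenvalues $s_j\le\lambda_j$. Since $\|Cv_j'\|\ge\sigma_N$, each $s_j$ is positive. The variables $\xi_j=\langle\psi(y)-\mu,v_j'\rangle/\sqrt{s_j}$ are orthonormal in $L^2$, so Bessel's inequality gives
$$1\ge\mathbb E\|x\|^2\ge\sum_{j\le N}\|\mathbb E[x\xi_j]\|^2=\sum_{j\le N}\frac{\|Cv_j'\|^2}{s_j}\ge\sigma_N^2\sum_{j\le N}\frac1{\lambda_j}.$$

(b) Let $g(y)=a_N(\nu)\sum_{j\le N}\lambda_j^{-1}\langle\psi(y)-\mu,v_j\rangle u_j$. Then
$$\int g\,d\nu=0,\qquad\int\|g\|^2d\nu=1,\qquad\int g\otimes\psi\,d\nu=a_N(\nu)T .$$
The function $\rho=(1+\|g\|^2)/2$ is a probability density with respect to $\nu$, and $\rho\ge\|g\|$. Draw $y$ from $\rho\,d\nu$ and set $x=g(y)/\rho(y)$. ■

The following deterministic lemma confines the slow part of the error to one cluster of singular values. It starts from the representation of the excess risk used by Reiß and Wahl (2020, Lemma 2.6). An expression of the same form as $b_{N,k}$ appears in their Theorem 2.9.

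**Lemma 12 (Perturbation without an Eigengap)** *Let $\sigma=\sigma_{q+1}$. If $\sigma>0$, let $N=\max\{j:\sigma_j\ge\sigma/2\}$, let $k=\min\{q,N-q\}$, and let $V$ be spanned by the $N$ leading right singular vectors of $C$. Then*
$$\mathcal E(\hat P,\mathcal D)\le6\sigma\|E\|_{V,k}+21\|E\|^2 .$$
*If $\sigma=0$, the bound holds without the first term.*

**Proof** Write $\mathcal E=\mathcal E(\hat P,\mathcal D)$ and $C=\sum_j\sigma_ju_j\otimes v_j$. Let $P_*$ project onto $q$ leading left singular vectors, and let $\Delta=\hat P-P_*$, so that $\|\Delta\|_{op}\le1$. The optimality of $\hat P$ gives $\langle\Delta,\hat C\hat C^*\rangle\ge0$. Therefore
$$\mathcal E\le\langle\Delta,\hat C\hat C^*-CC^*\rangle\le2\langle E,\Delta C\rangle+\|E\|^2 .\tag{5}$$
If $\sigma=0$, then $\|\Delta C\|^2=\mathcal E$, and (5) gives $\mathcal E\le6\|E\|^2$.

Now let $\sigma>0$ and $\omega_j=\|\Delta u_j\|^2$. This equals $1-\|\hat Pu_j\|^2$ for $j\le q$ and $\|\hat Pu_j\|^2$ for $j>q$. Since $\hat P$ has rank $q$, the number $\omega_\infty=\sum_{j\le q}\omega_j-\sum_{j>q}\omega_j$ is non-negative. Moreover,
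$$\mathcal E=\sum_{j\le q}\sigma_j^2\omega_j-\sum_{j>q}\sigma_j^2\omega_j=\sum_j|\sigma_j^2-\sigma^2|\,\omega_j+\sigma^2\omega_\infty .\tag{6}$$

Decompose $C=\sigma T+R$, where $T=\sum_{j\le N}u_j\otimes v_j$. The coefficient of $u_j\otimes v_j$ in $R$ is $\sigma_j-\sigma$ for $j\le N$, and it is $\sigma_j<\sigma/2$ for $j>N$. In both cases its square is at most $|\sigma_j^2-\sigma^2|$. By (6), $\|\Delta R\|^2\le\mathcal E$.

Next, $\sum_{q<j\le N}\omega_j\le k$, and (6) gives $\sum_{j>N}\omega_j+\omega_\infty\le4\mathcal E/(3\sigma^2)$. Hence
$$\|\Delta T\|^2=2\sum_{q<j\le N}\omega_j+\sum_{j>N}\omega_j+\omega_\infty\le2k+\frac{4\mathcal E}{3\sigma^2}.$$
So there is $s\in[0,1]$ with $\|s\Delta T\|\le\sqrt{2k}$ and $\|(1-s)\Delta T\|\le\sqrt{4\mathcal E/3}/\sigma$. The operator $s\Delta T/\sqrt2$ is admissible in the definition of $\|E\|_{V,k}$. Substituting in (5),
$$\mathcal E\le2\sqrt2\,\sigma\|E\|_{V,k}+2\big(1+2/\sqrt3\big)\sqrt{\mathcal E}\,\|E\|+\|E\|^2 .$$
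The middle term is at most $\mathcal E/2+9.5\|E\|^2$. Rearranging proves the lemma. ■

### 5.3 Upper Bounds

**Proposition 13 (KSPCA)** *Let $\mathcal D$ have label marginal $\nu$. Then $\mathbb E\,\mathcal E(\hat P,\mathcal D)\le48\,\Gamma_q(\nu)/\sqrt m+42/m$. Moreover, with probability at least $1-\delta/2$,*
$$\mathcal E(\hat P,\mathcal D)\lesssim\frac{\Gamma_q(\nu)}{\sqrt m}+a_{q+1}(\nu)\,\eta+\|E\|^2 .\tag{7}$$

**Proof** The objects $\sigma,N,k,V$ of Lemma 12 are not random. Lemma 11(a) gives $\sigma\le a_{q+1}(\nu)$. If $\sigma>0$, it also gives $\sigma\le2\sigma_N\le2a_N(\nu)$, so $\sigma\, b_{N,k}(\nu)\le4\Gamma_q(\nu)$ by Lemma 10(c). Both claims now follow from Lemmas 9 and 12. ■

Large deviations of $\|E\|$ come from input directions of high variance. The next algorithm includes those directions from the start.

**Proposition 14 (Reserving Principal Components)** *Under the conditions of Theorem 5(iii), a constant multiple of the right side of (4) is achievable.*

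**Proof** If $n_*=1$, use KSPCA. By Lemma 9, $\|E\|\lesssim\eta$ with probability at least $1-\delta/2$, and (7) gives the claim.

Otherwise let $p=n_*-1\ge n_*/2$ and $q'=q-p$. The minimality of $n_*$ gives
$$a_{q'+1}<\eta/p .\tag{8}$$
Note that $m\ge10$ and $m^{-1/2}\le\eta\le1$. Split the sample into two halves. Let $M=\mathbb E[x\otimes x]$, let $\hat M$ be its empirical version on the first half, and let $Q$ project onto $p$ leading eigenvectors of $\hat M$. Run KSPCA with $q'$ features in the space $\ker Q$, using the pairs $(Q^\perp x_i,y_i)$ of the second half. Call the result $P'$, and output $Q+P'$.

*The cost of including $Q$.* Let $\mathcal E'$ be the excess risk of $P'$ in the problem on $\ker Q$, whose cross-covariance is $Q^\perp C$. We have $\|(Q+P')C\|^2=\|QC\|^2+\|P'Q^\perp C\|^2$. Some $q$-dimensional subspace contains both the range of $Q$ and $q'$ leading left singular vectors of $C$. So the best choice of $P'$ gives a value of at least $\sum_{j\le q'}\sigma_j^2$. By Lemma 11(a) and (8),
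$$\mathcal E(Q+P',\mathcal D)\le\sum_{q'<j\le q}\sigma_j^2+\mathcal E'\le\eta^2/p+\mathcal E'.$$
If $q'=0$, we are done. Otherwise we condition on the first half and bound $\mathcal E'$ by (7), with $q'$ in place of $q$.

*The first two terms of (7).* By (8), $a_{q'+1}\eta\le\eta^2/p$. Consider an index $k$ in the definition of $\Gamma_{q'}(\nu)$.

- If $k\le2p$, its term is at most $a_{q'+1}\sqrt{2p}\le\eta\sqrt{2/p}$.
- If $k>2p$, put $k'=k-p$. Then $q'+k=q+k'$, and Lemma 10(b) bounds the term by $3\Gamma_q$.

Hence $\Gamma_{q'}(\nu)/\sqrt m\le3\Gamma_q/\sqrt m+\eta^2/p+1/m$.

*The remaining input variance.* For $\gamma>0$, let $z=(M+\gamma I)^{-1/2}x$. Then $\|z\otimes z\|\le1/\gamma$. For $\|W\|\le1$, we also have $\mathbb E\langle z,Wz\rangle^2\le\gamma^{-1}\mathbb E\|Wz\|^2\le1/\gamma$. Take $\gamma$ to be a large constant multiple of $m^{-1/2}+\eta^2$. By Theorem 7, with probability at least $1-\delta/4$,
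$$\|(M+\gamma I)^{-1/2}(\hat M-M)(M+\gamma I)^{-1/2}\|\le\tfrac12 .$$
On this event $M\preceq2\hat M+\gamma I$. Since $\mathbf{tr}\,\hat M\le1$, it follows that
$$s^2:=\|Q^\perp MQ^\perp\|_{op}\le2/n_*+\gamma .$$

*The last term of (7).* Let $X=Q^\perp(x-\mathbb Ex)$ and $Y=\psi(y)-\mathbb E\psi(y)$, so that $\|X\|\le2$ and $\|Y\|\le1$. Let bars denote averages over the second half, and let $m'$ be its size. The empirical cross-covariance there is
$$\frac{m'}{m'-1}\big(\overline{X\otimes Y}-\bar X\otimes\bar Y\big).$$
For $\|W\|\le1$, we have $\mathbb E\langle W,X\otimes Y\rangle^2\le\mathbb E\|W^*X\|^2\le s^2$. Apply Theorem 7 to $X\otimes Y-Q^\perp C$, to $X$ and to $Y$. With probability at least $1-\delta/4$, the error $E'$ of this empirical cross-covariance satisfies $\|E'\|\lesssim m^{-1/2}+s\eta+\eta^2$. Since $\eta^2/\sqrt m\le1/m+\eta^4$, we obtain
$$\|E'\|^2\lesssim1/m+\eta^2/n_*+\eta^4 .$$
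A union bound completes the proof. ■

### 5.4 Lower Bounds at Constant Confidence

We make two preliminary observations. First, two labels $y_+$ and $y_-$ define a vector
$$w=\tfrac12(\psi(y_+)-\psi(y_-)),\qquad\|w\|\le\tfrac12 .$$
Unless stated otherwise, we choose them so that $\|w\|\ge\frac13$.

Second, suppose that all cross-covariances in a family have range in a subspace $\mathcal F_0$ of finite dimension at least $q$. Then we may assume that the output subspace lies in $\mathcal F_0$. Indeed, project it onto $\mathcal F_0$ and extend the image to dimension $q$ inside $\mathcal F_0$. This does not increase its distance to any vector of $\mathcal F_0$, so it does not increase the excess risk.

**Proposition 15** *Let $\dim\mathcal F\ge3q$. For every algorithm there is a distribution under which $\mathcal E\gtrsim1/m$ with probability at least $\frac13$.*

**Proof** Let $d=3q$, and identify $\mathbb R^d$ with a subspace of $\mathcal F$. Let $\epsilon=1/(7\sqrt m)$, and draw $\theta$ uniformly from $\{\pm1\}^d$. An observation is $(s\zeta/\sqrt d,\,y_s)$. Here $s$ is a uniform sign, and $\zeta_1,\dots,\zeta_d$ are further independent signs with means $\epsilon\theta_i$. Then $C=\epsilon d^{-1/2}\theta\otimes w$, so the output $P$ has
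$$\mathcal E=\epsilon^2\|w\|^2\big(1-\|P\theta\|^2/d\big).$$
Given the sample, the $\theta_i$ are independent with means $\bar\theta_i=\tanh(Z_i\operatorname{artanh}\epsilon)$, where $Z_i$ is the sum of the $m$ observed values of $\zeta_i$. Since $\mathbb EZ_i^2\le2m$, we have $\mathbb E\bar\theta_i^2\le8m\epsilon^2\le\frac16$. Therefore
$$\mathbb E\|P\theta\|^2\le\mathbb E\|\bar\theta\|^2+q\le d/2 .$$
The variable $1-\|P\theta\|^2/d$ lies in $[0,1]$, so it is at least $\frac14$ with probability at least $\frac13$. The same then holds for some fixed $\theta$. ■

The main lower bound starts from the tie of Lemma 11(b). It breaks the tie by a random perturbation that is too small to be learned.

**Proposition 16** *Let $\dim\mathcal F\ge2q$, $1\le k\le q$ and $N=q+k$. Fix $\nu$, put $a=a_N(\nu)$ and $b=b_{N,k}(\nu)$, and suppose $ab\ge1/\sqrt m$. For every algorithm there is a distribution under which $\mathcal E\gtrsim ab/\sqrt m$ with probability at least $1/6400$.*

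**Proof** Lemma 10(a) gives $ab\le1/\sqrt q$, so $q\le m$. Let $c=1/40$ and $\epsilon=c/\sqrt m$. Take $u_j$, $v_j$ and $T$ from Lemma 11(b). Let $\mathcal F_0$ and $V$ be the spans of the $u_j$ and of the $v_j$, and let $\mu=\int\psi\,d\nu$.

*Step 1: the distributions.* The functions $\xi_j=\langle\psi-\mu,v_j\rangle/\sqrt{\lambda_j}$, $j\le q$, are orthonormal in $L^2(\nu)$. Put
$$\xi=(\xi_1,\dots,\xi_q),\qquad\rho=\tfrac12(1+\|\xi\|^2/q),\qquad h=\xi/\rho .$$
Then $\rho\ge\frac12$ is a probability density with respect to $\nu$, and $\epsilon\|h\|\le\epsilon\sqrt q\le c$.

Let $\theta$ be a $k\times q$ matrix of independent standard Gaussians, with rows $\theta_i$. Define
$$t_i(y)=\epsilon\langle\theta_i,h(y)\rangle,\qquad\beta_i(y)=\frac16\Big(\sin t_i(y)-\frac1{\rho(y)}\int\rho\sin t_i\,d\nu\Big).$$
These satisfy $|\beta_i|\le\frac12$ and $\int\beta_i\rho\,d\nu=0$. Under the distribution $\mathcal B_\theta$, draw $y$ from $\rho\,d\nu$ and set $x=k^{-1/2}\sum_{i\le k}\zeta_iu_{q+i}$. The signs $\zeta_i$ are independent given $y$, with means $\beta_i(y)$.

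The distribution $\mathcal B_\theta$ is centered. Since $\int\xi_j(\psi-\mu)\,d\nu=\sqrt{\lambda_j}\,v_j$, its cross-covariance is
$$G=\frac1{6\sqrt k}\sum_iu_{q+i}\otimes\int(\sin t_i)(\psi-\mu)\rho\,d\nu=\frac\epsilon6(\Lambda+R),$$
where
$$\Lambda=\frac1{\sqrt k}\sum_{i\le k,\,j\le q}\theta_{ij}\sqrt{\lambda_j}\,u_{q+i}\otimes v_j,\qquad R=\frac1{\sqrt k}\sum_iu_{q+i}\otimes\int\frac{\sin t_i-t_i}\epsilon(\psi-\mu)\rho\,d\nu .$$
The sample is drawn from $\mathcal D_\theta=\frac12\mathcal T_{\nu,N}+\frac12\mathcal B_\theta$, whose cross-covariance is $\frac12(aT+G)$.

*Step 2: the remainder is small.* Fix $v\in\mathcal G$ and let $\varphi=\langle\psi-\mu,v\rangle$. The function $F(\theta_i)=\epsilon^{-1}\int(\sin t_i-t_i)\varphi\rho\,d\nu$ is odd, so it has mean zero. Its partial derivatives are $\int(\cos t_i-1)\varphi\,\xi_j\,d\nu$. By the Poincaré and Bessel inequalities,
$$\mathbb EF^2\le\int\mathbb E(1-\cos t_i)^2\,\varphi^2\,d\nu\le c^4\langle v,\Sigma_\nu v\rangle .$$
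Here we used $(1-\cos t)^2\le t^4/4$ and $\mathbb E\,t_i(y)^4\le3c^4$. Thus $\mathbb E\|Rv\|^2\le c^4\langle v,\Sigma_\nu v\rangle$. We also have $\mathbb E\|\Lambda v_j\|^2\le\lambda_j$. Both operators have rank at most $k$, so Lemma 8 and $\mathbf{tr}\,\Sigma_\nu\le\frac12$ give
$$\mathbb E\|R\Pi_V\|_1\le c^2b,\qquad\mathbb E\|\Lambda\|_1^2\le b^2,\qquad\mathbb E\|G\|^2\le\epsilon^2/18 .\tag{9}$$

*Step 3: the linear part is large.* Let $z\in[0,1]^q$ satisfy $\|z\|^2\le k$, and let $W=\sum_{i,j}\theta_{ij}z_j\,u_{q+i}\otimes v_j$. The Chevet–Gordon inequality (Gordon, 1985) states that
$$\mathbb E\|\theta\operatorname{diag}(z)\|_{op}\le\sqrt k\max_jz_j+\|z\| .$$
Hence $\mathbb E\|W\|_{op}\le2\sqrt k$. We have $\langle\Lambda,W\rangle=k^{-1/2}\sum_{i,j}\theta_{ij}^2z_j\sqrt{\lambda_j}$, and the square root of this sum is a convex function of $(|\theta_{ij}|)$. By the Jensen and Cauchy–Schwarz inequalities,
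$$\frac2\pi\sqrt k\sum_jz_j\sqrt{\lambda_j}\le\Big(\mathbb E\sqrt{\langle\Lambda,W\rangle}\Big)^2\le\mathbb E\|\Lambda\|_1\;\mathbb E\|W\|_{op}.$$
So $\mathbb E\|\Lambda\|_1\ge\pi^{-1}\sum_jz_j\sqrt{\lambda_j}$.

Put $b'=\sum_{j\le k}\sqrt{\lambda_j}$ and $b''=(k\sum_{k<j\le q}\lambda_j)^{1/2}$. Since $k\sqrt{\lambda_k}\le b'$, we have $b\le2b'+b''$. The indicator of $\{j\le k\}$ is an admissible $z$, and it gives the sum $b'$. If $b''>b'$, then $z_j=\mathbf 1\{j>k\}\,k\sqrt{\lambda_j}/b''$ is admissible and gives $b''$. Therefore
$$\mathbb E\|\Lambda\|_1\ge b/(3\pi)\ge b/10 .\tag{10}$$

*Step 4: the linear part cannot be learned.* Let the data also record the mixture component of each observation. Up to a factor free of $\theta$, the likelihood $p_\theta$ is the product of $\prod_i(1+\zeta_i\beta_i(y))$ over the observations from $\mathcal B_\theta$. Writing $\partial$ for $\partial/\partial\theta_{ij}$, we have
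$$\partial\beta_i=\frac\epsilon{6\rho}\Big(\xi_j\cos t_i-\int\xi_j\cos t_i\,d\nu\Big).$$
So the Fisher information about $\theta_{ij}$ in one observation is at most
$$\int\frac{(\partial\beta_i)^2}{1-\beta_i^2}\,\rho\,d\nu\le\frac43\cdot\frac{\epsilon^2}{18}\le\epsilon^2 .$$

Let bars denote posterior means. The likelihood is smooth and positive, and both $p_\theta$ and $\partial p_\theta$ are bounded. Gaussian integration by parts therefore gives $\bar\theta_{ij}=\mathbb E[\partial\log p_\theta\mid\text{data}]$. This is the computation behind the van Trees inequality (Gill and Levit, 1995). By Jensen's inequality, $\mathbb E\bar\theta_{ij}^2\le m\epsilon^2=c^2$. Lemma 8 now yields
$$\mathbb E\|\bar\Lambda\|_1\le cb .\tag{11}$$

*Step 5: the excess risk.* For a rank-$q$ projection $P$ inside $\mathcal F_0$,
$$4\|PC\|^2=a^2q+2a\langle PT,G\rangle+\|PG\|^2 .$$
The operator $B=\Lambda T^*$ is an off-diagonal $k\times q$ block in the basis $u_j$. The eigenvalues of $B+B^*$ on $\mathcal F_0$ are thus the $k$ singular values of $B$, their negatives, and $q-k$ zeros. Consequently, $2\langle PT,\Lambda\rangle=\mathbf{tr}\,P(B+B^*)$ has maximum $\|\Lambda\|_1$ and minimum $-\|\Lambda\|_1$ over such $P$. The same holds for $\bar\Lambda$. Also, $|\langle PT,R\rangle|\le\|R\Pi_V\|_1$.

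Let $P$ be the output of the algorithm. Comparing it with a maximizer of the linear term gives $24\,\mathcal E/(a\epsilon)\ge J-Z$, where
$$J=\|\Lambda\|_1-2\langle PT,\Lambda\rangle\in[0,2\|\Lambda\|_1],\qquad Z=4\|R\Pi_V\|_1+\frac{6\|G\|^2}{a\epsilon}.$$
Given the data, $P$ is independent of $\theta$. Hence $2\,\mathbb E\langle PT,\Lambda\rangle=2\,\mathbb E\langle PT,\bar\Lambda\rangle\le\mathbb E\|\bar\Lambda\|_1$. By (10) and (11), $\mathbb EJ\ge b/10-cb$. By (9) and $\epsilon\le cab$, we have $\mathbb EZ\le4c^2b+cb/3\le cb$.

Thus $(J-Z)_+$ has mean at least $b/20$ and second moment at most $4b^2$. By the Paley–Zygmund inequality, it is at least $b/40$ with probability at least $1/6400$. The same then holds for some fixed $\theta$. ■

### 5.5 Lower Bounds at High Confidence

In this subsection we assume the conditions of Theorem 5(iii), so $\eta\le1$. We fix an achievable value $t$. Call $\mathcal D$ *close* to $\mathcal D_0$ if
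$$\chi^2(\mathcal D_0\|\mathcal D)=\int\Big(\frac{d\mathcal D_0}{d\mathcal D}-1\Big)^2d\mathcal D\le\frac{\eta^2}2 .$$

**Lemma 17 (Change of Measure)** *If $\mathcal D_1,\dots,\mathcal D_r$ are close to $\mathcal D_0$, then some rank-$q$ projection has excess risk at most $t$ under $\mathcal D_0$ and under at least $2r/3$ of $\mathcal D_1,\dots,\mathcal D_r$.*

**Proof** Take an algorithm that achieves $t$. Let $\Omega_i$ be the event that its output has excess risk greater than $t$ under $\mathcal D_i$. By Cauchy–Schwarz,
$$\mathcal D_0^m(\Omega_i)^2\le\mathcal D_i^m(\Omega_i)(1+\eta^2/2)^m\le\delta^{1/2}.$$
So $\mathcal D_0^m(\Omega_i)\le0.1$. By Markov's inequality, more than $r/3$ of $\Omega_1,\dots,\Omega_r$ occur with $\mathcal D_0^m$-probability at most $0.3$. Since $0.3+\delta<1$, some output has the required properties. ■

For a unit vector $e$ and $\theta\in[-1,1]$, let $\mathcal K(e,\theta)$ be the law of $(s\zeta e,y_s)$. Here $s$ is a uniform sign and $\zeta$ is an independent sign with mean $\theta$. This distribution is centered and has cross-covariance $\theta\,e\otimes w$.

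**Proposition 18** *For $2\le n\le q+1$, we have $t\gtrsim\min\{n\,a_{q+1-n}^2,\ \eta^2/n+\eta^4\}$.*

**Proof** Let $q'=q+1-n$, and assume $a_{q'}>0$. Since $q'+3n\le3q+3$, we can choose orthonormal vectors $u_1,\dots,u_{q'},e_1,\dots,e_{3n}$. If $q'\ge1$, let $\mathcal T=\mathcal T_{\nu,q'}$ for some $\nu$ with $a:=a_{q'}(\nu)\ge a_{q'}/2$. If $q'=0$, let $\mathcal T$ be any distribution with $x=0$, and read $1/a$ as $0$. Set $\tau=\frac16\max\{\eta/\sqrt n,\eta^2\}$ and
$$\mathcal D_0=\frac12\mathcal T+\frac1{6n}\sum_{i\le3n}\mathcal K(e_i,0),\qquad\mathcal D_i=(1-\tau)\mathcal D_0+\tau\mathcal K(e_i,1).$$
The density $g=d\mathcal K(e_i,1)/d\mathcal D_0$ is at most $12n$. Therefore
$$\chi^2(\mathcal D_0\|\mathcal D_i)=\int\frac{\tau^2(g-1)^2}{1-\tau+\tau g}\,d\mathcal D_0=\int\frac{d\mathcal D_0}{1-\tau+\tau g}-1\le\frac{\min\{12n\tau^2,\tau\}}{1-\tau}\le\frac{\eta^2}2 .$$
Lemma 17 provides a projection $P$ with excess risk at most $t$ under $\mathcal D_0$ and under $2n$ of the other distributions.

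The cross-covariances satisfy $C_i=(1-\tau)C_0+\tau e_i\otimes w$. They have rank at most $q'+1\le q$, so the excess risks equal $\|P^\perp C_i\|^2$. The bound under $\mathcal D_0$ gives $\sum_j\|P^\perp u_j\|^2\le4t/a^2$. For each of the $2n$ indices, the triangle inequality gives $\tau\|w\|\,\|P^\perp e_i\|\le2\sqrt t$.

These bounds concern $q'+2n>q+n$ orthonormal vectors, while $P$ has rank $q$. Summing them gives
$$n\le\frac{4t}{a^2}+\frac{72\,nt}{\tau^2}.$$
Hence $t\gtrsim\min\{na^2,\tau^2\}$. ■

**Proposition 19** *If $\eta\le a_{q+1}$, then $t\gtrsim a_{q+1}\eta$.*

**Proof** Choose $\nu_0$ with $a_{q+1}(\nu_0)\ge a_{q+1}/2$. Let $\nu_1$ be uniform on two labels whose features are at distance at least $\frac23$. For $\nu=(\nu_0+\nu_1)/2$, we have $\Sigma_\nu\succeq(\Sigma_{\nu_0}+\Sigma_{\nu_1})/2$. So $a:=a_{q+1}(\nu)\ge a_{q+1}/3$ and $\lambda_1(\nu)\ge1/18$.

Take $u_j$, $v_j$ and $T$ from Lemma 11(b) with $N=q+1$, and let $\mathcal F_0$ be the span of the $u_j$. The oscillation of $\langle\psi,v_1\rangle$ is at least $2\sqrt{\lambda_1(\nu)}$. We can therefore choose $y_\pm$ with $\langle w,v_1\rangle\ge\frac15$. Let
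$$\mathcal D_\theta=\tfrac12\mathcal T_{\nu,q+1}+\tfrac12\mathcal K(u_1,\theta),$$
and fix $\theta=\eta/10$. By convexity, $\chi^2(\mathcal D_0\|\mathcal D_{\pm\theta})\le\theta^2/(2-2\theta^2)\le\eta^2/2$. By Lemma 17, one projection has excess risk at most $t$ under both $\mathcal D_\theta$ and $\mathcal D_{-\theta}$. We may take its range to be the orthogonal complement in $\mathcal F_0$ of a unit vector $e$.

Let $z=Tw$, so that $\|z\|\ge\frac15$, and let $M=u_1\otimes z+z\otimes u_1$. On $\mathcal F_0$,
$$4C_{\pm\theta}C_{\pm\theta}^*=a^2I\pm a\theta M+\theta^2\|w\|^2u_1\otimes u_1 .$$
The excess risk is $\langle e,CC^*e\rangle$ minus the least eigenvalue of $CC^*$ on $\mathcal F_0$. The extreme eigenvalues of $M$ are $\langle u_1,z\rangle\pm\|z\|$. Adding the two excess risks, the terms $\pm\langle e,Me\rangle$ cancel, and we get
$$8t\ge2a\theta\|z\|-\theta^2/2\ge\theta\,a_{q+1}/12 .\qquad\blacksquare$$

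### 5.6 Proof of the Main Result

**Proof of Theorem 5**

(i) By Lemma 9, $\|E\|\lesssim\eta$ with probability at least $1-\delta/2$. Combine this with (7).

(ii) The upper bound is in Proposition 13. For the lower bound, choose $\nu$ and $k$ with $a_{q+k}(\nu)b_{q+k,k}(\nu)\ge\Gamma_q/2$. Apply Proposition 16 if this product is at least $1/\sqrt m$, and Proposition 15 otherwise. In both cases, every algorithm has a distribution under which
$$\mathcal E\gtrsim\Gamma_q/\sqrt m+1/m\quad\text{with probability at least }1/6400 .\tag{12}$$

(iii) The upper bound is Proposition 14. Let $t$ be achievable. Since $\delta<1/6400$, (12) gives $t\gtrsim\Gamma_q/\sqrt m+1/m$.

Proposition 18 with $n=q+1$ gives $t\gtrsim\eta^4$. Next take $n=\max\{n_*,2\}$. Then $n\,a_{q+1-n}\ge\eta$; when $n_*=1$, this follows from $a_{q-1}\ge a_q$. So Proposition 18 also gives $t\gtrsim\eta^2/n_*$.

If $\eta\le a_{q+1}$, Proposition 19 gives $t\gtrsim a_{q+1}\eta$. If $\eta>a_{q+1}$, then $a_{q+1}\le2\eta/n_*$. This is clear for $n_*=1$, and otherwise follows from $a_{q+1}\le a_{q+2-n_*}<\eta/(n_*-1)$. In this case the term $a_{q+1}\eta$ is dominated by $\eta^2/n_*$. ■

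**Proof of Corollary 6**

(a) Lemma 10(a) gives $\Gamma_q\le1/\sqrt q$ and $a_{q+1}\le1/q$.

(b) Here $a_N=0$ for $N\ge2$. Thus $\Gamma_q=a_{q+1}=0$ and $n_*\in\{q,q+1\}$.

(c) The normalized kernel is $\frac12\mathbf 1\{y=y'\}$, and every $\Sigma_\nu$ has rank at most $r$. So $\Gamma_q=0$ if $r\le q$. Otherwise let $k=\min\{q,r-q\}$ and $N=q+k$. Lemma 10(a) gives $\Gamma_q\le\sqrt k/q$. The uniform distribution on $N+1$ classes has $N$ eigenvalues equal to $1/(2N+2)$. For it, $a_N(\nu)\gtrsim1/q$ and $b_{N,k}(\nu)\gtrsim\sqrt k$.

(d) For every $\nu$ and $k\le q$, we have $a_{q+k}(\nu)\lesssim q^{-\alpha-1/2}$ and
$$b_{q+k,k}(\nu)\lesssim\sum_{j\le k}j^{-\alpha}+k^{1-\alpha}\lesssim\sum_{j\le q}j^{-\alpha}.$$
The distinguished $\nu$ with $k=q$ gives the reverse bounds.

It remains to check that the Laplace kernel satisfies the assumptions with $\alpha=1$. Its RKHS is the Sobolev space $H^1[0,1]$ with an equivalent norm, and $\langle g,\Sigma_\nu g\rangle=\operatorname{Var}_\nu g$. Given $\nu$ and $j$, at most $2j+1$ points cut $[0,1]$ into open intervals of length and mass at most $1/j$. A function $g$ that vanishes at these points satisfies $\int g^2d\nu\le j^{-2}\int_0^1(g')^2dy$. By the min-max principle, $\lambda_{2j+2}(\nu)\lesssim j^{-2}$. For uniform $\nu$, testing on the span of $\cos(\pi iy)$, $1\le i\le j$, gives $\lambda_j(\nu)\gtrsim j^{-2}$. ■

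## 6. Conclusions

We determined, up to universal constants, the dimension-independent sample complexity of HSIC maximization for every bounded label kernel. KSPCA is minimax optimal in expectation for each such kernel. Combined with ordinary PCA, it is also optimal at every confidence level in the range of Theorem 5(iii). The rate $1/m$ holds for all distributions exactly when the label features span an affine space of dimension at most $q$. Otherwise a term of order $m^{-1/2}$ is unavoidable, and its coefficient is $\Gamma_q$.

Two limits of the result should be noted. Our lower bounds range over all inputs in the unit ball, as in the formulation of Ashtiani and Ghodsi (2015), so a particular input kernel may allow faster rates. Also, kernel PCA arises from KSPCA by setting $\mathbf L=I$ for every sample, which does not come from a separable label feature map and is not covered here. A natural next question is to find the minimax rate when both kernels are fixed.
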